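# HOW FAR THE CONSERVATION LAW FIXES THE PATH OF CURVATURE-CORRECTED LEARNING IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In deep linear networks trained in continuous time, gradient descent, natural gradient and their fractional interpolations conserve the same imbalance matrices. When the initial singular vectors are aligned, this places each singular mode on a hyperbolic path that does not depend on the update rule. We determine what holds without alignment. For every depth, width and initialization, each hidden-layer kernel stays between two hyperbolic paths in the positive semi-definite order. For equal widths and invertible maps, these bounds are optimal, mode by mode, given the conserved matrices. Two runs that share an initialization and reach the same map also have the same weights, up to hidden rotations and an operator-norm error $O(\sqrt{\delta\log d})$. Here $d$ is the depth, $\delta$ is the sum of the operator norms of the imbalances, and the constant is universal. Exact agreement can fail. For equal widths of at least two and almost every initialization, any two distinct degrees of curvature correction learn different hidden kernels on suitable nearby targets.

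## 1 INTRODUCTION

Many weight configurations implement the same input-output map, so a change of optimizer may change what a network learns internally. Huh (2020) studied this question for curvature-corrected training of deep linear networks. Theorem 1 of that paper states that every update orthogonal to the symmetry directions conserves the matrices $w_iw_i^\top-w_{i+1}^\top w_{i+1}$, extending a law known for gradient descent (Arora et al., 2018; Du et al., 2018). The paper concludes that curvature correction changes the speed of learning but not its path. That conclusion is derived for aligned singular vectors, where the network splits into scalar modes.

Later work has asked whether further conserved quantities exist (Marcotte et al., 2023; 2024), and what the known ones imply. When every imbalance is a multiple of the identity, the map obeys a closed equation (Arora et al., 2018; Tarmoun et al., 2021; Marcotte et al., 2025). For general imbalances, there are eigenvalue bounds that yield convergence rates (Min et al., 2021; 2023; see also arXiv:2612.47420). There are also perturbation estimates around balanced networks (Arora et al., 2019; Razin & Cohen, 2020; Nguegnang et al., 2021; Tansley et al., 2025). These control only extreme singular values, or deteriorate with the width or the size of the weights. We prove a matrix inequality that has none of these limitations.

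**Contributions**

1. Under the hypothesis of Huh's theorem, every hidden kernel lies between two explicit functions of the current map. No alignment, rank, width or smallness condition is needed. For equal widths and invertible maps, the bounds are attained (Theorem 1).
2. The hyperbolic paths of the singular values, and the map dynamics under every degree of curvature correction, extend to unaligned networks as two-sided bounds (Corollaries 1 and 2).
3. Exact independence of the update rule fails for almost every initialization of equal widths $n\ge2$, already for targets near the initial map (Theorem 2).
4. Every network is within $O(\sqrt{\delta\log d})$, in operator norm, of a balanced network with the same map. This is optimal up to the factor $\sqrt{\log d}$, and it bounds the distance between solutions found by different rules (Theorem 3).

All proofs are in the Supplemental Materials.

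## 2 SETUP AND NOTATIONS

A network of depth $d\ge2$ has weights $\boldsymbol w=(w_1,\dots,w_d)$, with $w_i\in\mathbb R^{n_i\times n_{i-1}}$, and map $\bar w=w_d\cdots w_1$. Define

$$P_i=w_i\cdots w_1,\qquad Q_i=w_d\cdots w_{i+1},\qquad K_i=P_i^\top P_i,\qquad M_i=Q_iQ_i^\top,$$

with $P_0=I$ and $Q_d=I$. The *hidden kernel* $K_i$ gives inner products of activations in layer $i$, and $M_i$ does the same for back-propagated errors. We write $S=\bar w^\top\bar w$ and $T=\bar w\bar w^\top$. The symbol $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\preceq$ is the positive semi-definite order.

A *hidden rotation* replaces $w_i$ by $O_iw_iO_{i-1}^\top$, where the $O_i$ are orthogonal and $O_0,O_d$ are identities. It preserves the map and all kernels.

**Update rules** The Jacobian of the map is $J\dot{\boldsymbol w}=\sum_iQ_i\dot w_iP_{i-1}$. The Gauss–Newton matrix is $J^\top J$, and $\Theta=JJ^\top$ acts by $\Theta\Lambda=\sum_{i=1}^dM_i\Lambda K_{i-1}$. For the loss $\frac12\|\Delta\|_F^2$, with $\Delta=\bar w-\bar w_*$, fractional natural gradient descent is

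$$\dot{\boldsymbol w}=-\eta\,J^\top(\Theta^\dagger)^{1/q}\Delta,\qquad 1\le q\le\infty. \tag{1}$$

Natural gradient is $q=1$, and gradient descent is $q=\infty$.

**Null-space and conservation law** The directions $(m_iw_i-w_im_{i-1})_i$, with $m_0=0$ and $m_d=0$, lie in the null-space of $J$. Call an absolutely continuous trajectory *null-orthogonal* if its velocity is orthogonal to all of them at almost every time. Every solution of (1) is null-orthogonal. The condition reads $\dot w_iw_i^\top=w_{i+1}^\top\dot w_{i+1}$. Adding its transpose gives Huh's theorem: the *imbalances*

$$C_i=w_iw_i^\top-w_{i+1}^\top w_{i+1},\qquad 1\le i<d,$$

are constant in time.

**Hyperbolic paths** For $c\in\mathbb R^{d-1}$ and $s\ge0$, let $h_1^c(s),\dots,h_d^c(s)\ge0$ solve

$$h_i^c-h_{i+1}^c=c_i,\qquad h_1^c\cdots h_d^c=s. \tag{2}$$

These are the squared weights of a scalar network with imbalances $c$ and squared map $s$. On the range where all factors are nonnegative, the product increases strictly with $h_1^c$, from $0$ to $\infty$. The solution is therefore unique, continuous and increasing in $s$. Put

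$$F_i^c=h_1^c\cdots h_i^c,\qquad G_i^c=h_{i+1}^c\cdots h_d^c .$$

For example, $F_i^0(s)=s^{i/d}$. An underline means that the value at $s=0$ is replaced by $0$, except that the empty products $F_0$ and $G_d$ always equal $1$. Functions act on symmetric matrices through their eigenvalues.

**Theorem 1** *(a) Let the widths be arbitrary. Suppose a null-orthogonal trajectory starts with $a_jI\preceq C_j\preceq b_jI$ for all $j$. Then at every time, for $1\le i<d$,*

$$\underline F_i^{\,a}(S)\preceq K_i\preceq F_i^{\,b}(S),\qquad \underline G_i^{\,b}(T)\preceq M_i\preceq G_i^{\,a}(T). \tag{3}$$

*More generally, (3) holds for every network whose imbalances satisfy these bounds.*

*(b) Let all widths be equal. Prescribe symmetric matrices $C_j$, with smallest and largest eigenvalues $a_j$ and $b_j$, and an invertible map $\bar w$. Let $\bar\sigma$ be any singular value of $\bar w$, with left and right singular vectors $u,v$. For each $c\in\{a,b\}$, some network with these imbalances and this map satisfies*

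$$K_iv=F_i^c(\bar\sigma^2)\,v,\qquad M_iu=G_i^c(\bar\sigma^2)\,u\qquad\text{for all }i.$$

*The prescribed data determine the network up to hidden rotations if and only if every $C_j$ is a multiple of the identity.*

The underlines matter only on the null-spaces of $S$ and $T$. An aligned network is a direct sum of scalar modes, each with $a=b$, and applying (3) to each active mode recovers Huh's paths. Part (b) says that the conserved matrices imply no better bounds of this form. It does not say that a particular rule visits the extremal networks.

The case $a=b$ is the relaxed balanced setting of Marcotte et al. (2025). At depth two, Min et al. (2021) obtained eigenvalue bounds from a quadratic inequality related to (2). For $b=0$, the upper bound on $K_i$ is the analogue of known inequalities for powers of hyponormal operators (Aluthge & Wang, 1999; Ito, 2001). Operator inequalities for products of shifted linear factors were studied by Uchiyama (2006). Our proof does not use these results. It rests on a maximum principle across layers.

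## 3 LEARNING DYNAMICS

We apply Theorem 1 to the parameters (Section 3.1) and to the map (Section 3.2). Section 3.3 shows that actual update rules use the freedom that (3) leaves.

### 3.1 PARAMETER DYNAMICS

Write $\sigma_k(\cdot)$ for the $k$-th largest singular value.

**Corollary 1** *For any network and any $c\in\mathbb R^{d-1}$, let $\delta_c=\sum_j\|C_j-c_jI\|$. For every layer $i$ and every $k\le\operatorname{rank}\bar w$,*

$$\left|\sigma_k(w_i)^2-h_i^c\big(\sigma_k(\bar w)^2\big)\right|\le2\delta_c. \tag{4}$$

*With $\delta=\sum_j\|C_j\|$,*

$$\|w_1^\top w_1-S^{1/d}\|\le\delta,\qquad\|w_dw_d^\top-T^{1/d}\|\le\delta. \tag{5}$$

*The constant $1$ in (5) is optimal at every depth.*

Since $\delta_c$ is conserved, each active mode stays within a fixed distance of a hyperbolic path, measured in squared singular values. This holds under every null-orthogonal rule, however large the weights become.

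**Relation to earlier estimates** Nguegnang et al. (2021, Proposition 3.2) bound $\|w_i\|^2-\|\bar w\|^{2/d}$ from above by $(d+1)^2\max_j\|C_j\|$. Taking $c=0$ in (4) reduces the factor to $2(d-1)$, makes the bound two-sided, and extends it to every active mode. Arora et al. (2019) compare $S$ with $(w_1^\top w_1)^d$, with an error proportional to $\max_i\|w_i\|^{2(d-1)}$. No such factor appears in (5).

### 3.2 MAP DYNAMICS

Under (1), the map follows

$$\dot{\bar w}=-\eta\,\Theta^\gamma\Delta,\qquad\gamma=1-1/q\in[0,1],$$

where a zeroth power means the projector onto the range. In general $\Theta$ depends on all the weights. The following operators depend only on the map and on $a,b$:

$$\Theta_-\Lambda=\sum_{i=1}^d\underline G_i^{\,b}(T)\,\Lambda\,\underline F_{i-1}^{\,a}(S),\qquad\Theta_+\Lambda=\sum_{i=1}^dG_i^{\,a}(T)\,\Lambda\,F_{i-1}^{\,b}(S).$$

**Corollary 2** *Under the assumptions of Theorem 1(a), $\ \Theta_-^\gamma\preceq\Theta^\gamma\preceq\Theta_+^\gamma$ for every $\gamma\in[0,1]$.*

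Both bounds are diagonal in the basis $u_kv_l^\top$ formed from the singular vectors of $\bar w$. When $a=b=c$, their eigenvalue on an active mode $u_kv_k^\top$ with singular value $\bar\sigma$ is $\big(\sum_i\bar\sigma^2/h_i^c(\bar\sigma^2)\big)^\gamma$. This is the coupling factor in Huh's aligned map dynamics.

### 3.3 EFFECT OF CURVATURE CORRECTION ON THE SOLUTION

**Theorem 2** *Let all widths equal $n\ge2$. For Lebesgue-almost every initialization $\boldsymbol w^0$ and any distinct $q,q'\in[1,\infty]$, the following holds. For almost every matrix $E$ and all sufficiently small $\rho>0$, the two flows (1) with target $\bar w_*=\bar w^0+\rho E$ converge to networks with zero loss and different hidden kernels. In particular, no hidden rotation relates the two solutions.*

Exact coincidence of paths therefore does not extend from aligned to generic initializations. The proof is a geometric-phase calculation. It uses the non-integrability of the allowed update directions, which Marcotte et al. (2023) observed for two-layer linear networks.

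## 4 IMPLICIT BIAS FOR REGULARIZATION

**Weight balance** Although the solutions can differ, small imbalance keeps them close. Let $P_i=U_iK_i^{1/2}$ be the polar decomposition, with $U_i$ a partial isometry, and define

$$\hat w_i=U_i\,S^{1/(2d)}\,U_{i-1}^\top .$$

**Theorem 3** *Let the widths be arbitrary, and put $\delta=\sum_j\|C_j\|$ and $\ell=1+\log(1+d)$. The network $\hat{\boldsymbol w}$ has zero imbalances and the same map as $\boldsymbol w$, and*

$$\max_i\|w_i-\hat w_i\|\le7\sqrt{\ell\delta}. \tag{6}$$

*Suppose two null-orthogonal trajectories from the same initialization reach, or converge to, networks $\boldsymbol w,\boldsymbol w'$ with the same map. Then some hidden rotation satisfies*

$$\max_i\|w_i-O_iw_i'O_{i-1}^\top\|\le14\sqrt{\ell\delta}. \tag{7}$$

*For every $d$ and $\delta$, some network is at distance at least $\sqrt\delta$ from every balanced network with the same map.*

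If every initial layer has norm at most $\alpha$, then $\delta\le(d-1)\alpha^2$. All rules in (1) that converge to zero loss then find the same weights, up to hidden rotations and an error $O(\alpha\sqrt{d\log d})$. The error does not depend on the widths, or on the size, rank or conditioning of the target.

The closest earlier statement is Lemma 1 of Razin & Cohen (2020), which also uses Hölder continuity of the matrix square root. It finds a nearby balanced network in Frobenius norm. Its error involves nuclear norms of the imbalances, which grow with width, and its construction does not preserve the map.

**Weight decay** Adding $-\kappa\boldsymbol w$ to a null-orthogonal update gives $\dot C_j=-2\kappa C_j$. Since (5) holds for every network,

$$\|w_1^\top w_1-(\bar w^\top\bar w)^{1/d}\|\le\delta(0)\,e^{-2\kappa t}.$$

The left side is the error in the neural feature ansatz for linear networks. For gradient flow, Tansley et al. (2025, Corollary 3.1) bounded this error, in Frobenius norm, by $O(e^{-2\kappa t/d})$. Our exponent is $d$ times larger, and the bound also covers curvature-corrected rules.

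## 5 CONCLUSION

Without alignment, the conservation law confines the hidden kernels to a band whose edges are hyperbolic paths. The update rule can affect where in this band training ends, and Theorems 1 and 3 limit the size of that effect.

These results describe the networks that training visits and do not assert global convergence. We leave open whether the factor $\sqrt{\log d}$ can be removed from Theorem 3 by a different choice of balanced network.

# Supplemental Materials

We use Weyl's eigenvalue inequalities and two further standard facts about positive semi-definite matrices $X,Y$ (Bhatia, 1997, Chapters III, V and X):

- If $X\preceq Y$ and $0<\gamma\le1$, then $X^\gamma\preceq Y^\gamma$ (Löwner–Heinz).
- $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$.

## S.I.1 MAXIMUM PRINCIPLE: PROOF OF THEOREM 1

By the conservation law, it suffices to prove (3) for a single network with $a_jI\preceq C_j\preceq b_jI$.

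**Upper bound on $K_i$** Fix $\varepsilon>0$ and set $Z_j=F_j^b(S+\varepsilon I)$ for $0\le j\le d$. These matrices commute and are positive definite. Since $h_j^b=h_{j+1}^b+b_j$,

$$Z_jZ_{j-1}^{-1}Z_j=Z_{j+1}+b_jZ_j,\qquad1\le j<d. \tag{S.1}$$

Let $\lambda_j$ be the least number with $K_j\preceq\lambda_jZ_j$. We have $\lambda_0=1$, and $\lambda_d<1$ because $Z_d=K_d+\varepsilon I$.

Fix $1\le j<d$. Choose $v\ne0$ with $K_jv=\lambda_jZ_jv$, and put

$$u=Z_{j-1}^{-1}Z_jv,\qquad p=u^\top Z_{j-1}u=u^\top Z_jv>0,\qquad r=v^\top Z_{j+1}v>0.$$

By (S.1), $b_j\,v^\top Z_jv=p-r$. Using $w_jw_j^\top\preceq w_{j+1}^\top w_{j+1}+b_jI$, we obtain

$$\begin{aligned}
0&\le\|P_{j-1}u-w_j^\top P_jv\|^2\\
&\le u^\top K_{j-1}u-2u^\top K_jv+v^\top K_{j+1}v+b_j\,v^\top K_jv\\
&\le\lambda_{j-1}p-2\lambda_jp+\lambda_{j+1}r+\lambda_j(p-r)\\
&=p(\lambda_{j-1}-\lambda_j)+r(\lambda_{j+1}-\lambda_j).
\end{aligned}$$

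Both terms containing $K_j$ were evaluated exactly, so the sign of $b_j$ is irrelevant.

Suppose $\max_j\lambda_j>1$. The first index attaining the maximum lies strictly between $0$ and $d$. At that index the last line is negative, a contradiction. Hence $K_j\preceq Z_j$ for all $j$, and letting $\varepsilon\to0$ gives $K_j\preceq F_j^b(S)$.

**Upper bound on $M_i$** The reversed network $\tilde w_j=w_{d+1-j}^\top$ has kernels $\tilde K_j=M_{d-j}$ and imbalances $\tilde C_j=-C_{d-j}\preceq-a_{d-j}I$. The solution of (2) for the parameters $(-a_{d-j})_j$ is $(h^a_{d+1-j})_j$. The bound just proved therefore gives $M_i\preceq G_i^a(T)$.

**Lower bounds** Let $X=G_i^a(T)+\varepsilon I$. Since $Q_iQ_i^\top\preceq X$, we have $\|X^{-1/2}Q_i\|\le1$, and so $Q_i^\top X^{-1}Q_i\preceq I$. Multiplying by $P_i^\top$ on the left and $P_i$ on the right gives

$$K_i\succeq\bar w^\top X^{-1}\bar w=S\,\big(G_i^a(S)+\varepsilon I\big)^{-1}.$$

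Since $F_i^a(s)G_i^a(s)=s$, the right side tends to $\underline F_i^{\,a}(S)$ as $\varepsilon\to0$. In the same way,

$$M_i\succeq\bar w\big(F_i^b(S)+\varepsilon I\big)^{-1}\bar w^\top\longrightarrow\underline G_i^{\,b}(T).$$

This proves (a).

**Optimality** Write $\bar w=V_d\operatorname{diag}_l(\bar\sigma_l)V_0^\top$, with $V_0,V_d$ orthogonal and the chosen singular value and vectors in position $l=1$. For $1\le j<d$, write $C_j=V_j\operatorname{diag}_l(c_j^{(l)})V_j^\top$ with $V_j$ orthogonal. Order the eigenvalues so that $c^{(1)}=c$. The network

$$w_i=V_i\operatorname{diag}_l\Big(\sqrt{h_i^{c^{(l)}}(\bar\sigma_l^2)}\Big)V_{i-1}^\top$$

has the prescribed imbalances and map, by (2). Its kernels act on $v$ and $u$ as claimed.

For $s>0$, the numbers $F_1^c(s),\dots,F_d^c(s)$ determine $c$. If $a\ne b$, the two networks just constructed therefore have different kernels, and no hidden rotation relates them.

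If $a=b$, then (3) determines every $K_i$. Two invertible networks with equal maps and kernels are related by the hidden rotation $O_i=P_i'P_i^{-1}$. ∎

## S.I.2 PROOFS OF COROLLARIES 1 AND 2

We first show that

$$|h_i^{c'}(s)-h_i^c(s)|\le\sum_j|c_j'-c_j|. \tag{S.2}$$

By (2), any two of the numbers $h_k^{c'}(s)-h_k^c(s)$ differ by at most the right side. They cannot be all positive or all negative, because both products equal $s$. This proves (S.2).

**Corollary 1** Put $\epsilon_j=\|C_j-c_jI\|$, and apply (3) with $a=c-\epsilon$ and $b=c+\epsilon$:

$$\underline h_1^{\,a}(S)\preceq w_1^\top w_1\preceq h_1^b(S).$$

Both functions are increasing. For $k\le\operatorname{rank}\bar w$, Weyl's inequalities and (S.2) give

$$|\sigma_k(w_1)^2-h_1^c(\sigma_k(\bar w)^2)|\le\delta_c.$$

Weyl's inequalities also give $|\sigma_k(w_j)^2-\sigma_k(w_{j+1})^2-c_j|\le\epsilon_j$. Summing over $j<i$ proves (4).

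For $c=0$, both $\underline h_1^{\,a}(s)$ and $h_1^b(s)$ are within $\delta$ of $s^{1/d}$ for every $s\ge0$. This proves the first bound in (5), and reversing the network proves the second. The scalar network

$$w_i=\sqrt{\delta\,(d-i)/(d-1)} \tag{S.3}$$

has total imbalance $\delta$, map $0$ and $w_1^2=\delta$. It and its reversal attain the two bounds. ∎

**Corollary 2** If $0\preceq X\preceq X'$ and $0\preceq Y\preceq Y'$, then $X\otimes Y\preceq X'\otimes Y'$. Applying this and (3) to each term of $\Theta=\sum_iK_{i-1}\otimes M_i$ gives $\Theta_-\preceq\Theta\preceq\Theta_+$. Löwner–Heinz gives the claim for $\gamma>0$, and the case $\gamma=0$ follows by taking a limit. ∎

## S.I.3 DEPENDENCE ON THE UPDATE RULE: PROOF OF THEOREM 2

**Generic initializations** Let $\Omega=e_1e_2^\top-e_2e_1^\top$ and define

$$R\boldsymbol w=(\Omega w_1,\,-w_2\Omega,\,0,\dots,0).$$

The linear map $R$ is skew-adjoint, and $R\boldsymbol w$ is a null direction at $\boldsymbol w$. The operator $\Gamma=JRJ^\top$ is

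$$\Gamma\Lambda=Q_1\Omega Q_1^\top\Lambda-M_2\Lambda\,w_1^\top\Omega w_1.$$

We require three properties of $\boldsymbol w^0$:

1. Every $w_i$ is invertible.
2. Every $C_j$ has distinct eigenvalues.
3. $\Gamma$ does not commute with $\Theta$.

Each property fails on an algebraic set. They therefore hold almost everywhere if they hold at one point.

Take $w_i=\sqrt i\operatorname{diag}(1,\dots,n)$. Properties 1 and 2 are immediate. The matrix $e_ke_l^\top$ is an eigenvector of $\Theta$ with eigenvalue $\sum_i(M_i)_{kk}(K_{i-1})_{ll}$. This eigenvalue is strictly larger for $(k,l)=(1,2)$ than for $(1,1)$. Also, $\langle\Gamma(e_1e_1^\top),e_1e_2^\top\rangle=-2(M_2)_{11}\ne0$. Property 3 follows.

**Expansion of the trajectory** Rescale time so that $\eta=1$, and let $\gamma=1-1/q$. By property 1, $\Theta$ is positive definite on a closed ball around $\boldsymbol w^0$. On that ball its powers are smooth, $\Theta^\gamma\succeq\mu I$ for some $\mu>0$, and

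$$\dot{\boldsymbol w}=-J^\top\Theta^{\gamma-1}\Delta,\qquad\dot\Delta=-\Theta^\gamma\Delta.$$

While the trajectory remains in the ball, $\|\Delta(t)\|_F\le\rho\|E\|_Fe^{-\mu t}$, so its length is $O(\rho)$. For small $\rho$ it never leaves the ball, and it converges to a zero-loss network $\boldsymbol w^\infty=\boldsymbol w^0+O(\rho)$.

Let $J_0,\Theta_0,\Gamma_0$ be the values at $\boldsymbol w^0$. Since $\Theta^\gamma=\Theta_0^\gamma+O(\rho)$ uniformly in time, variation of constants gives

$$\Delta(t)=-\rho\,e^{-t\Theta_0^\gamma}E+O(\rho^2te^{-\mu t}).$$

Decompose $E=\sum_kE_k$ along the eigenspaces of $\Theta_0$, whose distinct eigenvalues we denote by $\theta_k$. With $r_k=\theta_k^\gamma$ and $z_k=J_0^\top E_k/\theta_k$,

$$\dot{\boldsymbol w}=\rho\sum_kr_ke^{-r_kt}z_k+O\big(\rho^2(1+t)e^{-\mu t}\big),\qquad\boldsymbol w-\boldsymbol w^0=\rho\sum_k(1-e^{-r_kt})z_k+O(\rho^2).$$

**The limits differ** Null-orthogonality gives $\langle R\boldsymbol w,\dot{\boldsymbol w}\rangle=0$. We also have $\int_0^\infty(1-e^{-r_kt})r_le^{-r_lt}\,dt=r_k/(r_k+r_l)$. Since $R$ is skew-adjoint,

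$$\begin{aligned}
\langle R\boldsymbol w^0,\boldsymbol w^\infty-\boldsymbol w^0\rangle&=-\int_0^\infty\langle R(\boldsymbol w-\boldsymbol w^0),\dot{\boldsymbol w}\rangle\,dt\\
&=-\rho^2\sum_{k<l}\frac{r_k-r_l}{r_k+r_l}\,\frac{\langle\Gamma_0E_k,E_l\rangle}{\theta_k\theta_l}+O(\rho^3).
\end{aligned}$$

The factor $(r_k-r_l)/(r_k+r_l)$ equals $\tanh\big(\frac\gamma2\log(\theta_k/\theta_l)\big)$, which is strictly monotone in $\gamma$. By property 3, $\Gamma_0$ has a nonzero block between two different eigenspaces. The $\rho^2$ coefficients for $q$ and $q'$ therefore differ by a nonzero quadratic form in $E$. This form is nonzero for almost every $E$, and for such $E$ the two limits differ for all small $\rho$.

**The kernels differ** For small $\rho$, both limits are invertible. If their kernels agreed, they would be related by the hidden rotation $O_j=P_j'P_j^{-1}=I+O(\rho)$. Conservation would then give $O_jC_jO_j^\top=C_j$. By property 2, only finitely many orthogonal matrices commute with $C_j$. Hence $O_j=I$ for small $\rho$, and the limits would coincide, a contradiction. ∎

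## S.I.4 DISTANCE TO A BALANCED NETWORK: PROOF OF THEOREM 3

The following lemma uses the standard Fourier method for bounding entrywise multipliers.

**Lemma** *Let $2\le m\le d$ and $\alpha_k,\beta_l>0$. Multiplying each entry $(k,l)$ of a matrix by $\alpha_k^{m-1}\beta_l/(\alpha_k^m+\beta_l^m)$ multiplies its operator norm by at most $\ell/\pi$.*

*Proof.* The multiplier is $f(m\log(\beta_l/\alpha_k))$, where $f(v)=e^{v/m}/(1+e^v)$. Euler's integral is $\int_{\mathbb R}e^{zv}(1+e^v)^{-1}dv=\pi/\sin\pi z$ for $0<\operatorname{Re}z<1$. Fourier inversion then gives

$$f(v)=\frac12\int_{\mathbb R}\frac{e^{\mathrm i\xi v}}{\sin\pi(1/m-\mathrm i\xi)}\,d\xi.$$

Multiplying the entries by $(\beta_l/\alpha_k)^{\mathrm im\xi}$ amounts to multiplying by two diagonal unitaries, which preserves the norm. Since $\sin(\pi/m)\ge2/m$, the norm grows by at most the factor

$$\frac1\pi\int_0^\infty\frac{du}{\sqrt{\sin^2(\pi/m)+\sinh^2u}}\le\frac1\pi\Big(1+\int_{2/m}^\infty\frac{du}{\sinh u}\Big)=\frac{1+\log\coth(1/m)}\pi.$$

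Finally, $\coth(1/m)\le1+m$. ∎

**Step 1: $\hat{\boldsymbol w}$ is balanced and has map $\bar w$.** Since $\ker P_i\subseteq\ker\bar w$, the range of $S$ lies in the range of $K_i$. On that range $U_i^\top U_i$ is the identity. Hence

$$\hat w_i\hat w_i^\top=U_iS^{1/d}U_i^\top=\hat w_{i+1}^\top\hat w_{i+1},\qquad\hat w_d\cdots\hat w_1=U_dS^{1/2}=\bar w.$$

**Step 2: reduction to invertible layers.** Pad all layers with zeros to a common square size. This does not change $\delta$. Approximate the result by invertible networks, and pass to a subsequence along which the orthogonal polar factors converge, say to $V_i$. Then $P_i=V_iK_i^{1/2}$, so $V_i=U_i$ on the range of $S$. The corresponding balanced networks thus converge to the padded $\hat{\boldsymbol w}$.

It therefore suffices to prove (6) for invertible square layers. Below, $\delta$ may be any positive upper bound on $\sum_j\|C_j\|$, so the case of zero imbalance follows by a limit.

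**Step 3: consequences of Theorem 1.** Apply (5) to the network formed by the first $m$ layers. This gives

$$\|K_1-K_m^{1/m}\|\le\sum_{j<m}\|C_j\|,\qquad\|U_m^\top w_mw_m^\top U_m-K_m^{1/m}\|\le\sum_{j<m}\|C_j\|. \tag{S.4}$$

Both bounds are trivial for $m=1$. In particular, $\|w_1-\hat w_1\|=\|K_1^{1/2}-S^{1/(2d)}\|\le\sqrt\delta$.

Now fix $i\ge2$ and define

$$A=K_i^{1/(2i)},\qquad B=K_{i-1}^{1/(2i-2)},\qquad N=U_i^\top w_iU_{i-1},\qquad Y=N^\top N-B^2.$$

The identity $P_i=w_iP_{i-1}$ and its transpose give

$$A^i=NB^{i-1}=B^{i-1}N^\top. \tag{S.5}$$

From (S.4) and $w_i^\top w_i=w_{i-1}w_{i-1}^\top-C_{i-1}$,

$$\|NN^\top-A^2\|\le\delta,\quad\|Y\|\le\delta,\quad\|A^2-B^2\|\le2\delta,\quad\|B^2-S^{1/d}\|\le2\delta. \tag{S.6}$$

We also need a strictly positive lower bound on $NN^\top$. Apply the lower bound on $M_{i-1}$ in (3) to the first $i$ layers, with $b_j=\|C_j\|$. It gives

$$NN^\top\succeq y(A),\qquad y(\alpha)=h_i^b(\alpha^{2i}), \tag{S.7}$$

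where $h^b$ is the path for depth $i$. For $\alpha>0$ we have $y(\alpha)>0$, and $y(\alpha)\ge\alpha^2-\delta$ by (S.2).

Put $D=N-B$ and $\tau=\sqrt{\ell\delta}$. Since $\ell>2$, we have $\delta\le\tau^2/2$. Let $\Pi$ and $\Pi'$ be the spectral projectors of $A$ and $B$, respectively, for the interval $[\tau,\infty)$.

**Step 4: large modes.** By (S.5),

$$A^iD+DB^i=B^{i-1}Y=A^iN^{-\top}Y.$$

Index rows by an eigenbasis of $A$, with eigenvalues $\alpha_k$. Index columns by an eigenbasis of $B$, with eigenvalues $\beta_l$. The last identity gives

$$(\Pi DB)_{kl}=\frac{\alpha_k^{i-1}\beta_l}{\alpha_k^i+\beta_l^i}\,(\Pi AN^{-\top}Y)_{kl}.$$

Inverting (S.7) gives

$$\|\Pi AN^{-\top}\|^2=\|\Pi A(NN^\top)^{-1}A\Pi\|\le\sup_{\alpha\ge\tau}\frac{\alpha^2}{\alpha^2-\delta}\le2.$$

The Lemma now yields $\|\Pi DB\|\le\sqrt2\,\ell\delta/\pi$. Since $\|B^{-1}\Pi'\|\le1/\tau$,

$$\|\Pi D\Pi'\|\le\sqrt2\,\tau/\pi.$$

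**Step 5: small modes.** By (S.6),

$$\|D(I-\Pi')\|\le\|N(I-\Pi')\|+\|B(I-\Pi')\|\le\sqrt{\tau^2+\delta}+\tau,$$

$$\|(I-\Pi)D\|\le\|(I-\Pi)N\|+\|(I-\Pi)B\|\le\sqrt{\tau^2+\delta}+\sqrt{\tau^2+2\delta}.$$

Also $\|B-S^{1/(2d)}\|\le\sqrt{2\delta}\le\tau$. Using $D=\Pi D\Pi'+\Pi D(I-\Pi')+(I-\Pi)D$, we conclude that

$$\|w_i-\hat w_i\|=\|N-S^{1/(2d)}\|\le\Big(\frac{\sqrt2}\pi+\sqrt6+\sqrt2+2\Big)\tau<7\tau.$$

This proves (6).

**Step 6: two trajectories.** By conservation, $\boldsymbol w$ and $\boldsymbol w'$ have the same $\delta$, and by assumption they have the same map. On the range of $S$, both $U_i$ and $U_i'$ are isometries into $\mathbb R^{n_i}$. Choose orthogonal matrices $O_i$ with $O_iU_i'=U_i$ on that range. Since $U_0=U_0'$ and $U_d=U_d'$, we may take $O_0$ and $O_d$ to be identities. Then $\hat w_i=O_i\hat w_i'O_{i-1}^\top$, and applying (6) to both networks gives (7).

**Step 7: lower bound.** The scalar network (S.3) has map $0$ and $w_1=\sqrt\delta$. The only balanced scalar network with map $0$ is the zero network, which is at distance $\sqrt\delta$. ∎
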